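# On Granularity in Active Learning of Record Matching Packages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arasu, Götz and Kaushik learn a conjunction of $d$ similarity thresholds by searching a grid of granularity $k$, at a cost that can reach $k^{d-1}$ precision tests. We ask whether a finer grid really makes the problem harder. We count exact pass/fail tests. The output must pass, and must have at least the recall of every package that clears the precision threshold by $\epsilon$. Suppose that precision is monotone and that the best such package outputs a constant fraction of the candidate pairs.

For fixed $d$, a granularity of order $1/\epsilon$ can force $\Omega(\epsilon^{-(d-1)})$ tests. However, once a threshold step moves only about an $\epsilon^2$ fraction of the pairs, $\epsilon^{-2}$ tests suffice up to logarithmic factors. For $d\ge4$ there are therefore tables on which refining the grid *lowers* the cost. If a step moves at most one pair, a randomized algorithm needs only $O(d\epsilon^{-2}\log(dk))$ tests, for every $d$. In contrast, monotone linear classifiers need $\epsilon^{-(d-1)+o(1)}$ tests at every granularity between $1/\epsilon$ and a fixed power of it.

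**Categories and Subject Descriptors:** H.2 [Database Management]: Systems

**General Terms:** Algorithms, Theory

**Keywords:** Record Matching, Active Learning, Query Complexity

## 1. INTRODUCTION

A record matching package decides from similarity scores whether two records describe the same entity. A typical package accepts a pair when the names have similarity at least 0.7 and the addresses have similarity at least 0.6. Arasu, Götz and Kaushik [1] study how to choose $d$ such thresholds so as to maximize recall while keeping precision at least $\tau$.

Their algorithms restrict thresholds to multiples of $1/k$. Recall is computed without supervision, and the supervisor is asked only whether a package has precision at least $\tau$. Assuming that tighter packages are more precise, their algorithm AlgP traces the boundary between passing and failing grid points. This boundary can have $\Theta(k^{d-1})$ points, and [1, Lemma 2] states that no algorithm can do much better in the worst case. Granularity thus appears to be a pure cost.

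**What a failed test says:** Tracing the boundary draws one conclusion from a failed test, namely that all looser packages fail too. But precision is not an arbitrary monotone function. A test reports the sign of a *linear* function of the hidden labels. Two neighboring packages with opposite answers therefore give an approximate linear equation, and the finer the grid, the better the equation. This suggests our question: *can a finer grid reduce the number of tests?*

**Results:** It can, provided that the output is compared with the packages of precision at least $\tau+\epsilon$. Some slack of this kind is necessary (Theorem 3). Let $n$ be the number of candidate pairs, and let $h$ be the largest number of pairs that share a grid value below the top one in some dimension. The table assumes monotone precision and an optimal recall of $\Omega(n)$. The dimension $d\ge2$ is fixed except in the third row, and $\tilde O$ hides powers of $\log(k/\epsilon)$ that depend on $d$.

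| Packages | Grid | Number of tests |
|---|---|---|
| Conjunctions | $k\le c_d/\epsilon$ | $\Omega(k^{d-1})$ (Theorem 3) |
| Conjunctions | $h\le \epsilon^2n/\mathrm{polylog}(k/\epsilon)$ | $\tilde O(\epsilon^{-2})$ (Theorem 1), $\Omega(\epsilon^{-1})$ (Theorem 4) |
| Conjunctions | $h\le1$ | $O(d\epsilon^{-2}\log(dk))$, randomized (Theorem 2) |
| Linear classifiers | $\epsilon^{-1}\le k\le\epsilon^{-O(1)}$ | at least $\epsilon^{-(d-1)+o(1)}$ (Theorem 5) |

The first two rows apply to the same tables (Corollary 1). To our knowledge, Theorems 1 and 2 are the first bounds for pass/fail precision tests in which $d$ leaves the exponent of $1/\epsilon$. The last row shows that Theorem 1 does not survive the reduction from linear classifiers to grid points in [1].

Our bounds count tests, not labels or running time. A learner that can label individual pairs solves the same problem by uniform sampling with $O(d/\epsilon^2)$ labels. We show that on a fine grid, verdicts on whole packages are almost as informative.

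**Roadmap:** Section 2 states the problem, and Section 3 shows what tests near the boundary reveal. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 covers related work.

## 2. PRELIMINARIES

### Packages and Tests

The input is a set of $n$ candidate pairs, for instance those that survive blocking. Each pair has a known similarity vector in $[0,1]^d$ and a hidden label $y\in\{0,1\}$, where 1 denotes a match.

At granularity $k$ we replace each similarity $f$ by $\lfloor kf\rfloor$, and write $x$ both for a pair and for its vector in $\{0,\dots,k\}^d$. A *point* $p$ of this grid is the conjunction with output $Out(p)=\{x: x\succeq p\}$, where $\succeq$ is coordinatewise comparison. As in [1], $Recall(p)=|Out(p)|$, and $Prec(p)$ is the fraction of matches in $Out(p)$. Fix $\tau\in(0,1)$.

*Definition 1.* The *surplus* of $p$ is $S(p)=\sum_{x\in Out(p)}(y(x)-\tau)$. A *test* at $p$ reports only whether $S(p)\ge0$. If so, $p$ *passes*, and otherwise it *fails*.

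A point with nonempty output passes exactly when its precision is at least $\tau$.

*Definition 2.* The *step size* $h$ is the maximum, over dimensions $i$ and values $v<k$, of the number of pairs with $x_i=v$.

Raising one threshold by one step removes at most $h$ pairs, so it changes the surplus by at most $h$. Similarity distributions with bounded densities give $h=O(n/k)$ on large tables. Heavy ties below similarity 1 keep $h$ large at every granularity.

### Problem Formulation

We call precision *monotone* if shrinking the output of a package to that of another, nonempty package never lowers it. This is the property on which the algorithms of [1] rely. Our algorithms need it only above the optimum.

*Definition 3.* A point $p$ is *safe* if $S(q)\ge\epsilon\cdot Recall(q)$ for every $q\succeq p$. Let $r$ be the largest recall of a safe point.

When precision is monotone, $r$ is simply the best recall at precision $\tau+\epsilon$.

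The learning problem is the following. Given $\epsilon,\rho\in(0,1)$ and the promise that $r\ge\rho n$, find a passing point with recall at least $r$. We write $\delta=\epsilon\rho$, and $p^*$ for a safe point of recall $r$. Logarithms are to base 2.

### Sampling

We use the following form of uniform convergence [8]. For a family of sets of VC dimension $v$, a sample of $O((v+\log(1/\beta))/\alpha^2)$ independent draws estimates all their probabilities within $\alpha$, with probability at least $1-\beta$. Conjunctions and halfspaces have VC dimension at most $d+1$. Intersecting all sets of a family with one fixed set does not increase its VC dimension.

## 3. LINEARITY OF PRECISION TESTS

Let $u(p)\in\{0,1\}^n$ be the indicator vector of $Out(p)$, and let $e_i$ be the $i$th unit vector of the grid. Then $S(p)=\langle y-\tau\mathbf 1,u(p)\rangle$, and every entry of $y-\tau\mathbf 1$ has absolute value at most 1.

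**LEMMA 1.** *Suppose that $p\preceq a$, that $p$ fails and that $a$ passes. With $\lceil\log(dk)\rceil$ tests we can find $q$ and $j$ such that $p\preceq q\prec q+e_j\preceq a$, $q$ fails and $q+e_j$ passes. In particular, $|S(q)|\le h$.*

PROOF. Join $p$ to $a$ by at most $dk$ unit steps. Bisect this path, always keeping a failing lower end and a passing upper end. Finally, $0>S(q)\ge S(q+e_j)-h\ge-h$. □

We call such a $q$ a *boundary point*. Boundary points constrain points with which they are not comparable.

*Example 1.* Let $d=4$, and suppose that every pair has the top value $k$ in at least three dimensions. Let $A,A'$ be incomparable settings of the first two thresholds, and $B,B'$ incomparable settings of the last two. Then
$$u(A',B')=u(A',B)+u(A,B')-u(A,B).$$
If the three points on the right are boundary points, then $|S(A',B')|\le3h$. Monotonicity says nothing here, since the four points are pairwise incomparable. □

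*Definition 4.* Boundary points $q_1,\dots,q_t$ *explain* a point $q$ if some $c\in\mathbb R^t$ satisfies
$$\Big\|u(q)-\sum_s c_su(q_s)\Big\|_1+h\|c\|_1<\epsilon\cdot Recall(q).$$

This is a linear programming condition that involves no labels. Its left side is an upper bound on $|S(q)|$. Hence **if $q$ is explained, then no point $p\preceq q$ is safe.**

When there are no ties, a boundary point reveals more.

**LEMMA 2.** *Let $h\le1$. Let $x$ be a pair with $x_i<k$, such that the point $x_ie_i$ fails and the point $x$ passes. Then $\lceil\log(dk)\rceil+1$ tests determine $y(x)$.*

PROOF. Apply Lemma 1 between $x_ie_i$ and $x$. The resulting $q$ satisfies $q\preceq x$ and $q_i=x_i$. The step from $q$ to $q+e_j$ removes at most one pair and raises the surplus, so it removes exactly one non-match. Hence $-\tau\le S(q)<0$.

The step from $q$ to $q+e_i$ removes $x$ and nothing else, so $S(q+e_i)=S(q)+\tau-y(x)$. This is nonnegative if $y(x)=0$ and negative if $y(x)=1$. A test at $q+e_i$ decides which. □

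## 4. ALGORITHMS

### 4.1 Exploiting Equations

Lemma 1 gives equations only on the boundary, which is unknown and may have any shape. We will show that this does not matter, because *every* long sequence of conjunctions contains one that is nearly a combination of its predecessors.

We use the standard dyadic decomposition [3]. Let $\ell=\lceil\log(k+1)\rceil$ and $L=(\ell+1)^d$. A *box* is a product of $d$ dyadic intervals of $\{0,\dots,2^\ell-1\}$. Two facts suffice:

1. Every pair lies in exactly $L$ boxes.
2. Every $Out(p)$ is the set of pairs in a disjoint union of at most $L$ boxes, each with lowest corner $\succeq p$.

An *anchor* is the lowest corner of a box that contains at least $\rho n/L$ pairs. There are at most $L^2/\rho$ anchors, and each has recall at least $\rho n/L$. Every point of recall at least $\rho n$ lies below some anchor. Anchors keep the search away from boundary points with tiny outputs, whose equations would say little.

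**Algorithm 1** AlgEq: learning from boundary equations

```
1: strike out all points of recall less than ρn
2: test all anchors; strike out all points below a failing anchor
3: Q ← empty list
4: loop
5:     p ← a point of maximum recall that is not struck out
6:     if p passes then output p and stop
7:     a ← an anchor with a ⪰ p              ▷ a passes, by Step 2
8:     append to Q the boundary point found between p and a
9:     strike out all p' such that Q explains some q ⪰ p'
```

Here "below" includes equality.

#### Analysis of AlgEq

Set
$$\Delta=\delta n/L,\qquad R=\lceil25L^4/\delta^2\rceil,\qquad T=\lceil4R\log R\rceil.$$

**LEMMA 3.** *For any points $q_1,\dots,q_T$, there are $t\le T$ and $c\in\mathbb R^{t-1}$ such that*
$$\Big\|u(q_t)-\sum_{s<t}c_su(q_s)\Big\|_1\le\frac{\Delta}{\sqrt5},\qquad\|c\|_1\le\sqrt{5T}.$$

PROOF. Write $u_t=u(q_t)$ and $\lambda=\Delta^2/(25n)$. Call a box *heavy* if it contains at least $\lambda/L$ pairs. By fact 1, there are at most $nL^2/\lambda\le R$ heavy boxes. Let $V$ be the span of their indicator vectors. By fact 2, dropping the other boxes from $Out(q_t)$ removes at most $\lambda$ pairs. So each $u_t$ has squared Euclidean distance at most $\lambda$ from $V$.

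Let $G$ be the Gram matrix of $u_1,\dots,u_T$, with eigenvalues $\mu_1\ge\dots\ge\mu_T$. Its trace is at most $Tn$. Since $\dim V\le R$, the Eckart–Young theorem gives $\sum_{i>R}\mu_i\le T\lambda$. Apply the inequality of arithmetic and geometric means to the first $R$ eigenvalues of $G+\lambda I$ and to the rest. Using $n/R\le\lambda$ and $T\ge2R$, we get
$$\det(G+\lambda I)\le\big(\lambda(1+T)\big)^R(3\lambda)^{T-R}\le(6\lambda)^T.$$
The last step holds because $1+T\le R^4$, so that $(1+T)^R\le2^T$.

Now $G+\lambda I$ is the Gram matrix of the vectors obtained by giving each $u_t$ a private extra coordinate of value $\sqrt\lambda$. By Gram–Schmidt,
$$\det(G+\lambda I)=\prod_{t=1}^T\Big(\lambda+\min_c\Big[\Big\|u_t-\sum_{s<t}c_su_s\Big\|_2^2+\lambda\|c\|_2^2\Big]\Big).$$
Some factor is at most $6\lambda$. For that $t$ and its minimizer $c$, the residual has Euclidean norm at most $\sqrt{5\lambda}$, and $\|c\|_2\le\sqrt5$. By Cauchy–Schwarz, their $\ell_1$ norms are at most $\sqrt{5\lambda n}=\Delta/\sqrt5$ and $\sqrt{5T}$. □

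**THEOREM 1.** *If $h\le\Delta/(5\sqrt T)$, then AlgEq outputs a passing point of recall at least $r$ after at most $L^2/\rho+T(2+\log(dk))$ tests. For fixed $d$, the condition has the form $h\le\delta^2n/\mathrm{polylog}(k/\delta)$, and the number of tests is $O(\delta^{-2}\log^{4d+2}(k/\delta))$.*

PROOF. The point $p^*$ has recall at least $\rho n$ and lies below no failing or explained point. It is therefore never struck out. So Step 5 is always possible, and any output passes and has recall at least $r$.

Suppose that Step 8 is executed $T$ times, producing $q_1,\dots,q_T$. Each $q_t$ lies below an anchor, so $\epsilon\cdot Recall(q_t)\ge\Delta$. Each $q_t$ also lies above a point that had not been struck out, so it is not explained by $q_1,\dots,q_{t-1}$. However, Lemma 3 gives $t$ and $c$ for which the left side in Definition 4 is at most
$$\Delta/\sqrt5+h\sqrt{5T}\le2\Delta/\sqrt5<\Delta.$$
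This is a contradiction. The loop therefore runs at most $T$ times, with at most $1+\lceil\log(dk)\rceil$ tests each time. □

**Inexact tests:** Suppose that a test may answer arbitrarily when $|S|\le h$. Lemma 1 then gives $|S(q)|\le2h$, and an anchor reported to fail still has no safe point below it. So Theorem 1 holds with $2h$ in place of $h$ in its hypothesis and in Definition 4, except that the output is only guaranteed to have surplus at least $-h$.

### 4.2 Exploiting Single Pairs

The logarithmic factor in Theorem 1 is exponential in $d$. When $h\le1$ and tests are exact, we can avoid it by reading the labels of a random sample.

Lemma 2 does not apply to every pair, and the two exceptions need different treatment. First, the point $x$ may fail. Then $x$ belongs to no safe output, and we may pessimistically treat it as a non-match. Define
$$\tilde y(x)=\begin{cases}y(x)&\text{if the point $x$ passes,}\\0&\text{otherwise.}\end{cases}$$
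Second, $x$ may have no failing point $x_ie_i$ with $x_i<k$. We arrange that such sampled pairs belong to every output under consideration. They then contribute only an unknown constant to the surplus, and we search over that constant.

**Algorithm 2** AlgRead: learning by reading labels

```
 1: draw m = O(d/δ²) pairs uniformly, with replacement
 2: for i ← 1, d do
 3:     a_i ← k
 4:     for unserved sampled x with x_i < k, by increasing x_i do
 5:         if x_i·e_i fails then mark x as served
 6:         else a_i ← x_i and leave the inner loop
 7: for each served x, test x and find ỹ(x)          ▷ Lemma 2
 8: for each p ⪯ a, let ĝ(p) be n/m times the sum of ỹ(x) − τ
        over sampled x in Out(p) \ Out(a)
 9: for each multiple t of δn/4 in [−2n, n] do
10:     test a point of maximum recall in {p ⪯ a : ĝ(p) ≥ t}, if any
11: output a passing point of maximum recall among all points tested
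```

#### Analysis of AlgRead

**THEOREM 2.** *If $h\le1$, then AlgRead makes $O(d\delta^{-2}\log(dk))$ tests. With probability at least $2/3$, it outputs a passing point of recall at least $r$. The hidden constant is absolute.*

PROOF. Steps 2–6 make at most $m+d$ tests, since a failure serves a new pair and a pass ends a scan. Step 7 makes $O(m\log(dk))$ tests, and Steps 9–10 make $O(1/\delta)$. A sampled pair that is never served satisfies $x\succeq a$, so Step 8 uses only known values.

Suppose first that $p^*_i>a_i$ for some $i$. Then $a_i<k$, so $a_ie_i$ was tested and passed. It lies below $p^*$, so its recall is at least $r$, and we are done.

Now suppose that $p^*\preceq a$. For $p\preceq a$, let $g(p)$ be the sum of $\tilde y(x)-\tau$ over all of $Out(p)\setminus Out(a)$. Since $\tilde y\le y$,
$$S(p)\ge S(a)+g(p).$$
Equality holds for $p^*$, because each $x\in Out(p^*)$ is a point above $p^*$ and therefore passes.

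The function $\tilde y$ does not depend on the sample. By uniform convergence, with probability at least $2/3$ the sample estimates $\sum_{x\in Out(p)}(\tilde y(x)-\tau)$ within $\delta n/8$ for all $p$ at once. Then $|\hat g(p)-g(p)|\le\delta n/4$ for all $p\preceq a$, whatever $a$ is.

Consider the value $t$ with $\hat g(p^*)-\delta n/4<t\le\hat g(p^*)$, and the point $p$ tested for it. Since $p^*$ is eligible, $Recall(p)\ge r$. Also $g(p)\ge g(p^*)-3\delta n/4$. Hence
$$S(p)\ge S(p^*)-3\delta n/4\ge\epsilon r-3\delta n/4>0,$$
and $p$ passes. □

## 5. LOWER BOUNDS

Throughout this section, $\tau=3/4$, $\rho=1/2$ and $d\ge2$ is fixed. The bounds apply to the worst-case number of tests of any randomized algorithm that succeeds with probability $2/3$. All the tables have monotone precision, so a package of precision $\tau+\epsilon$ is safe.

**LEMMA 4.** *Consider $N$ labelings of the same pairs, and a reference answer for each package. Suppose that each package "touches" at most two labelings. Suppose also that, under a labeling that it does not touch, a package receives its reference answer and is not a correct output. Then at least $N/3-1$ tests are needed.*

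PROOF. Fix the coins of an algorithm that makes at most $Q$ tests, and run it on the reference answers. Its tests and its output touch at most $2(Q+1)$ labelings. Under every other labeling, the run is the same and the output is wrong. Averaging over the coins gives $2(Q+1)\ge2N/3$. □

The next lemma turns distributions into tables. Let $\nu$ be a distribution on $[0,1/2]^d$ with bounded marginal densities, and let $\psi$ be a measurable function with $|\psi|\le1/4$. For a conjunction or monotone linear classifier $H$, viewed as a subset of $[0,1]^d$, put
$$b(H)=\nu(H),\qquad\sigma(H)=\frac14-\frac{b(H)}2+\int_H\psi\,d\nu.$$

**LEMMA 5.** *Given finitely many such functions $\psi$ and any $\xi>0$, there is a set of $n$ pairs, with one labeling for each $\psi$, such that:*

1. *precision is monotone, both for conjunctions and for monotone linear classifiers;*
2. *every such $H$ with nonempty output has $|Recall(H)/n-(1+b(H))/2|\le\xi$ and $|2S(H)/n-\sigma(H)|\le\xi$;*
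3. *the step size is $O(n/k)$ at every granularity $k\le1/\xi$.*

PROOF. Place $n/2$ matches at $(1,\dots,1)$. Draw $n/4$ *sites* independently from $\nu$, and put two pairs at each site $x$. The first is a non-match. The second is a match with probability $1/2+2\psi(x)$.

Every nonempty output contains the $n/2$ top matches, so its precision is at least $1/2$. At most half the pairs of a site are matches. Removing sites therefore cannot lower precision, which proves (1).

The expected recall is $n(1+b)/2$. The expected surplus is $n/8+(n/4)\int_H(2\psi-1)\,d\nu=n\sigma/2$. For large $n$, uniform convergence gives (2) for all the $\psi$ with positive probability. Finally, the pairs with a given grid value $v<k$ in one dimension form the difference of two outputs. By (2), there are $O(n/k)+2\xi n$ of them. □

### 5.1 Conjunctions on a Coarse Grid

**THEOREM 3.** *There is $c_d>0$ such that, for all large $k$ and all $\epsilon\le c_d/k$, learning a conjunction at granularity $k$ takes $\Omega(k^{d-1})$ tests. This holds on tables with monotone precision and step size $O(n/k)$.*

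PROOF. Let $\nu$ be uniform on the simplex $\{x\ge0:\sum_ix_i=1/2\}$. For a grid point $p$, write $|p|=\sum_ip_i$. Then $b(p)=B(|p|)$, where $B(t)=\max(0,1-2t/k)^{d-1}$. Since $B$ is convex and nonincreasing, $D(t)=B(t)-B(t+1)$ is nonnegative and nonincreasing.

Let $J$ be the largest integer with $B(J)\ge1/2$, and write $D=D(J)$. Then $J=\Theta(k)$, $D=\Theta(1/k)$ and $B(J)=1/2+O(1/k)$. Put $c=1/(8d)$, and define $a$ by
$$aB(J)=1/4+c(d-1/2)D.$$
For large $k$ we have $3/8\le a\le5/8$.

We use one labeling for each point $z$ with positive entries and $|z|=J$. There are $\Omega(k^{d-1})$ such points. Let $\varphi_i(x)$ be $1$ if $\lfloor kx_i\rfloor=z_i$, be $-1$ if $\lfloor kx_i\rfloor=z_i-1$, and be $0$ otherwise. Set $\psi=1/2-a+c\sum_i\varphi_i$, so that $|\psi|\le1/4$. With $\Phi_i(p)$ denoting the integral of $\varphi_i$ over the region accepted by $p$,
$$\sigma(p)=a\big(B(J)-B(|p|)\big)-c(d-1/2)D+c\sum_i\Phi_i(p).$$

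For $t\ge p_i$, the part of that region with $\lfloor kx_i\rfloor=t$ has measure $D(|p|+t-p_i)$. Hence $\Phi_i(p)=D(|p|)$ if $p_i=z_i$, and $-D(|p|)\le\Phi_i(p)\le0$ otherwise. There are four cases.

- If $p=z$, then $\sigma(p)=cD/2$.
- If $|p|=J$ and $p\ne z$, then $\sigma(p)\le-cD/2$.
- If $|p|<J$, then $\sigma(p)\le(cd-a)D(|p|)-cD/2\le-cD/2$.
- If $|p|>J$, then $\sigma(p)\ge(a-2cd)D\ge D/8$.

Apply Lemma 5 with $\xi\le\min(cD/4,1/k)$. The passing points are then $z$ and the points with $|p|>J$. The latter have smaller recall than $z$, by at least $(D/2-2\xi)n>0$. Moreover $S(z)\ge cDn/8$, so $z$ is safe whenever $\epsilon\le cD/8$.

Thus $z$ is the only correct output. Take "pass if and only if $|p|>J$" as the reference answer, let $z$ touch only its own labeling, and apply Lemma 4. □

The sites in this construction are pairwise incomparable, and the top pairs are all matches. So the tables also satisfy the monotonicity assumption for regions in [1, Definition 3].

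**COROLLARY 1.** *Fix $d\ge4$, and let $\epsilon$ be small. There is a family of tables with monotone precision on which the learning problem takes $\Omega(\epsilon^{-(d-1)})$ tests at a granularity $k=\Theta(1/\epsilon)$, but only $O(\epsilon^{-2}\log^{4d+2}(1/\epsilon))$ tests at granularity $k^3$.*

PROOF. Use Theorem 3 with $k=\lfloor c_d/\epsilon\rfloor$, taking also $\xi\le k^{-3}$. At granularity $k^3$ the step size is $O(\epsilon^3n)$, and the top point is safe with recall $n/2$. So Theorem 1 applies. □

The finer grid contains the coarser one, so the cheaper search also has to meet a benchmark that is at least as high.

### 5.2 Conjunctions on a Fine Grid

**THEOREM 4.** *For all small $\epsilon$ and every $k\ge2/\epsilon$, learning a conjunction takes $\Omega(1/\epsilon)$ tests, on tables with monotone precision and step size $O(n/k)$.*

PROOF. Let $M=k-1$. For $t=1,\dots,M$, put four pairs at the site $(t,M+1-t,t,\dots,t)$. Add $4M$ matches at the top point, so that $n=8M$. The outputs consist of the top pairs and an arbitrary interval of sites.

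In the reference labeling, each site has one match. An interval of length $s$ then has surplus $M-2s$.

Let $w=\lceil\epsilon n\rceil+2$ and $s_0=\lfloor M/2\rfloor+1$. For $s_0\le v\le M-w$, define a labeling in which sites $v-w+1,\dots,v$ have two matches, sites $v+1,\dots,v+w$ have none, and the other sites are unchanged. Call these $2w$ sites its *window*. Precision is monotone, as in Lemma 5.

An interval with no endpoint in the window keeps its reference surplus, so it can pass only if it is shorter than $s_0$. The interval of length $s_0$ that ends at $v$ has surplus at least $w-2\ge\epsilon n$, and is safe. We can choose $\Omega(1/\epsilon)$ disjoint windows. Let a package touch the labelings whose windows contain its endpoints, and apply Lemma 4. □

### 5.3 Linear Classifiers

Let $\mathcal L_k$ be the set of classifiers $H_w=\{x:w\cdot x\ge1\}$ whose weights are multiples of $1/k$ in $[0,4]$. Tests and outputs now range over $\mathcal L_k$. The output must pass, and must have at least the recall of every member of $\mathcal L_k$ with precision at least $\tau+\epsilon$.

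**THEOREM 5.** *Fix $\gamma\in(0,1)$ and $C\ge1$. For all small $\epsilon$ and all $k$ with $\epsilon^{-1}\le k\le\epsilon^{-C}$, this problem takes $\Omega(\epsilon^{-(1-\gamma)(d-1)})$ tests. This holds on tables with step size $O(n/k)$ on which precision is monotone for linear classifiers.*

PROOF. We hide a wave in the labels that is visible only to halfspaces nearly parallel to its crests.

Let $\nu$ be uniform on the ball of radius $1/4$ around $z=(1/4,\dots,1/4)$. Fix a smooth function $\chi$, radial about $z$ and supported inside the ball, with $0\le\chi\le1/8$ and $\chi(z)>0$. Project the measure $\chi\,d\nu$ on a line through $z$, and let $g$ be the resulting density, with $z$ as origin. It is smooth, does not depend on the line, and has $g(0)>0$. Put $\beta=4\epsilon$, $\lambda=g(0)/(2\beta)$ and $\alpha=\lambda^{\gamma-1}$.

Choose a set $W$ of grid weight vectors with $\sum_iw_i=4$ whose directions are pairwise more than $2\alpha$ apart. Since $1/k=o(\alpha)$, we can take $|W|=\Omega(\alpha^{-(d-1)})$. Each $H_w$ with $w\in W$ has $z$ on its boundary, so $b(H_w)=1/2$. For $w\in W$, let $\omega=w/\|w\|_2$ and
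$$\psi_w(x)=\psi_0+\chi(x)\sin\big(\lambda\,\omega\cdot(x-z)\big),$$
where the constant $\psi_0$ is common to all $w$. Then $\sigma(H)=\sigma_0(H)+I_w(H)$, where $\sigma_0(H)=1/4-(1/2-\psi_0)b(H)$ and $I_w(H)$ is the integral of the wave over $H$.

*The offset.* Let $\mu=\beta/(20|\mathcal L_k|)$. We choose $\psi_0\in[-\beta,-\beta/2]$ so that $|\sigma_0(H)|\ge\mu$ for all $H\in\mathcal L_k$. This is automatic if $b(H)\le1/4$. Each other $H$ excludes an interval of length at most $8\mu$, and these intervals have total length less than $\beta/2$. So a suitable $\psi_0$ exists. Note that $\mu\ge\epsilon^{O(1)}$.

*The aligned classifier.* Integrating by parts twice,
$$I_w(H_w)=\int_0^\infty g(t)\sin(\lambda t)\,dt=\frac{g(0)}\lambda+O(\lambda^{-2})=2\beta+O(\beta^2).$$
Hence $\sigma(H_w)\ge3\beta/2-O(\beta^2)$.

*The other classifiers.* Say that $H$ touches $w$ if its normal is within angle $\alpha$ of $\omega$. Each $H$ touches at most one $w\in W$. Suppose that $H$ does not touch $w$. Both directions are nonnegative, so their angle lies between $\alpha$ and $\pi/2$. There is then a unit vector $v$, orthogonal to the normal of $H$, with $\omega\cdot v\ge\sin\alpha$.

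The halfspace $H$ is a union of lines parallel to $v$. Integrating by parts $j$ times along each line gives
$$|I_w(H)|=O_j\big((\lambda\sin\alpha)^{-j}\big)=O_j(\lambda^{-\gamma j}).$$
For a large enough constant $j$ and small $\epsilon$, this is at most $\mu/4$.

Apply Lemma 5 with $\xi=\mu/8$, which is less than $1/k$. Under the labeling for $w$, the classifier $H_w$ has surplus at least $\beta n/2$, so its precision exceeds $\tau+\epsilon$. A classifier with nonempty output that does not touch $w$ passes exactly when $\sigma_0(H)>0$, and we take this as its reference answer. Classifiers with empty output always pass and are never correct.

Finally, a correct output has at least the recall of $H_w$, so $b(H)\ge1/2-4\xi$. This gives $\sigma_0(H)\le-\beta/4+4\xi<0$, so it can pass only if it touches $w$. Lemma 4 completes the proof. □

## 6. RELATED WORK

Earlier work falls into three groups.

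The first treats the test as an arbitrary monotone predicate. AlgP and AlgPR [1] extend the boundary enumeration of Gunopulos et al. [7], and their bounds are stated in terms of the size of the boundary. Theorem 3 shows that actual tables can force $\Omega(k^{d-1})$ pass/fail tests when the slack is at most $c_d/k$. Theorems 1 and 2 show that they cannot when the step size is small compared with the slack.

The second group counts labels. Bellare et al. [2] reduce precision-constrained learning to active learning for classification error. Tao [13] gives nearly matching label bounds for monotone classification with relative error, in terms of the dominance width. These algorithms inspect individual pairs, which ours cannot request.

The third group supplies techniques.

- *Dyadic approximation.* If tests returned numerical surpluses, sparse grids [12] would recover all surpluses within $\delta n$ from $\tilde O(1/\delta)$ queries in fixed dimension. Castiglioni, Lunghi and Marchesi [4] also remove the dimension from the exponent, for learning a distribution function from one-bit feedback. Their bits are random, with mean equal to the unknown value, so repetition reveals the value at any point. Our bits are deterministic signs, which locate values only on the boundary. Our anchors are a simple form of the Mnets of Mustafa and Ray [10].
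- *Determinant arguments.* Lemma 3 follows a pattern familiar from greedy reduced bases [6]. Bounding the length of sequences of nearly independent queries is the idea behind the eluder dimension [11].
- *Extracting information from answers.* Lowd and Meek [9] use line searches to turn the answers of a linear classifier into equations for its weights. Here there is one weight per pair and only conjunctions can be queried, so we avoid recovering the weights. Lemma 2 is a one-bit relative of differencing attacks on statistical databases [5].

## 7. CONCLUSION

The number of precision tests needed to learn a conjunction is not monotone in the granularity. With slack $\epsilon$ and fixed dimension, it can reach $\epsilon^{-(d-1)}$ on a grid of spacing about $\epsilon$. It falls to $\tilde O(\epsilon^{-2})$ once steps are small enough for tests to serve as equations, and it is polynomial in $d$ once steps isolate single pairs. For linear classifiers, no polynomial refinement gives such a saving in the worst case.

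We have not determined the best exponent for conjunctions on a fine grid. Theorems 1 and 4 place it between 1 and 2. We also do not know how the cost behaves for step sizes between $\epsilon^2n$ and $\epsilon n$.
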